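# Pruned Search Attains the Optimal Noise Threshold for Support Identification When δ₂ₖ < 1/√2

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lee, Kim and Choi proposed a pruned tree search for reconstructing electrocardiogram (ECG) signals from compressed measurements. Their guarantee requires the smallest nonzero coefficient to exceed $\gamma$ times the noise norm, where $\gamma$ diverges at the edge of the permitted range of restricted isometry constants. We attain the best possible $\gamma$. Fix $\delta<1/\sqrt2$. For every matrix with $\delta_{2K}\le\delta$, a tree search of bounded depth identifies the support of a $K$-sparse signal at the optimal threshold of that matrix, among all decoders that are not told the noise level. Its running time is polynomial, with degree depending on $\delta$. The threshold is at most $\sqrt{2/(1-\delta_{2K})}$, and this bound is attained. For Gaussian noise of known variance $\sigma^2$, we give a polynomial-time method that succeeds with probability tending to one at amplitude $\sigma(\sqrt{2\log N}+\sqrt{2\log K})/\sqrt{1-\delta}$. This requires $N^{\varphi}\le K\le N/2$, where $N$ is the signal length and $\varphi$ is fixed above an explicit $\varphi_\delta<1$. In that range the amplitude is optimal up to an additive $o(\sigma)$, in the worst case over matrices.

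**Keywords:** compressed sensing; support identification; restricted isometry property; tree pruning; Gaussian isoperimetry

## 1. Introduction

A wearable ECG sensor can save power by transmitting a small number of linear measurements. The receiver observes

$$y=As+v, \tag{1}$$

where $A\in\mathbb R^{M\times N}$ is known, $s$ has $K$ nonzero entries and $v$ is noise. The central task is to find the support $T$ of $s$, after which least squares gives the oracle estimate. Its difficulty depends on the smallest nonzero magnitude $\mu(s)=\min_{j\in T}|s_j|$ and on the restricted isometry property (RIP) [2].

**Definition 1.** The constant $\delta_k$ of $A$ is the least number such that $(1-\delta_k)\|z\|^2\le\|Az\|^2\le(1+\delta_k)\|z\|^2$ for all $k$-sparse $z$. Here $\|\cdot\|$ is the Euclidean norm.

Lee, Kim and Choi [1] introduced tree pruning-based matching pursuit (TPMP), which builds on multipath matching pursuit [3]. Their Theorem 3 states noiseless recovery for $\delta_{2K}<1/2$. Their final result, Theorem 8, states that $T$ is identified if $\mu(s)>\gamma\|v\|$. The constant $\gamma$ is the largest of three quantities, two of which are

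$$\frac{(1+\delta_K)\sqrt{2(1+\delta_{K-1})}}{(1-\delta_K-\delta_{2K-1})\sqrt{1+\delta_K^2}}
\qquad\text{and}\qquad
\frac{\sqrt2\,(1+\delta_K)}{\sqrt{(1-\delta_{2K})(1+\delta_K^2)}}. \tag{2}$$

Other guarantees have a similar form. For orthogonal matching pursuit (OMP), Wen et al. [4] obtain $\gamma=2/(1-\sqrt{K+1}\,\delta_{K+1})$, and they show that a divergence of this kind is unavoidable for OMP. Chen and Ge [5] treat generalized OMP. Cai and Zhang [6] proved stable recovery by $\ell_1$ minimization for $\delta_{2K}<1/\sqrt2$, which is sharp for that method; see [7] for the Lasso. Thresholding the $\ell_1$ estimate identifies $T$, but the resulting bound on $\gamma$ again diverges at the edge of the range.

For Gaussian noise, the threshold $\sigma(\sqrt{2\log N}+\sqrt{2\log K})$ is known for orthonormal columns [8]. Precise results also exist for matrices with independent Gaussian entries [9,10] and for sparse Gram matrices [11]. For general matrices, nonconvex penalties give the right order of magnitude [12,13]. The closest work is that of Ndaoud [14], who analyzes iterative hard thresholding under the RIP of order $3K$. The exact constants there concern the limit in which the isometry constant tends to zero.

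This paper shows that, for each fixed bound $\delta_{2K}\le\delta<1/\sqrt2$, the noise threshold need not be sacrificed for polynomial running time.

- **Arbitrary noise.** A tree search of depth depending only on $\delta$ attains the optimal constant $\gamma_*(A)$ of each individual matrix, among decoders that are not told the noise level (Theorem 1). We have $\gamma_*(A)\le\sqrt{2/(1-\delta_{2K})}<2.62$. When $K$ exceeds a constant depending on $\delta$, a single search path attains the worst-case value $\sqrt{2/(1-\delta)}$ (Theorem 2).
- **Gaussian noise of known variance.** One convex program and $O_\delta(\log N)$ thresholding steps give a nonasymptotic guarantee for all $2\le K\le N/2$ (Theorem 3). For $K\ge N^\varphi$ with fixed $\varphi>\varphi_\delta$, it matches a worst-case lower bound up to an additive $o(\sigma)$ (Theorem 4). Here $\varphi_\delta<1$, and $\varphi_\delta=O(\sqrt\delta)$ as $\delta\to0$.

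The noiseless case of Theorem 1 is known from [6]. The contribution lies in the noise thresholds.

Section 2 describes the algorithms and Section 3 proves the recovery bounds. Section 4 discusses their strength and limitations, and Section 5 concludes.

## 2. Search-Based Reconstruction

### 2.1. Compression Model

An ECG segment $\Psi s$ that is sparse in a basis $\Psi$, and is compressed by a matrix $\Phi$, gives (1) with $A=\Phi\Psi$. Throughout, $|T|=K$ and $N\ge2K$. The decoder knows $A$, $K$ and a number $\delta\in(0,1/\sqrt2)$ with $\delta_{2K}\le\delta$. We write

$$\ell=1-\delta,\qquad U=1+\delta,\qquad \eta=1-\sqrt2\,\delta,\qquad C_0=8/\eta^2.$$

The columns of $A$ are $a_j$, and $A_W$ is the submatrix with columns in $W$. A prime denotes transposition, and logarithms are natural. As usual, convex programs are regarded as solved exactly.

**Definition 2.** A number $\gamma>0$ is *admissible* for $A$ if no $y$ has two representations $y=As+v=A\tilde s+\tilde v$ in which $s$ and $\tilde s$ have different supports of size $K$, $\mu(s)>\gamma\|v\|$ and $\mu(\tilde s)>\gamma\|\tilde v\|$. The infimum of the admissible numbers is denoted by $\gamma_*(A)$.

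Consider decoders that see only $A$, $K$ and $y$, with unlimited running time. One that is correct whenever $\mu(s)>\gamma\|v\|$ exists precisely when $\gamma$ is admissible. Hence no guarantee of the form in [1] can have a constant below $\gamma_*(A)$.

### 2.2. Pre-Scanning and Tree Search

We retain the two stages of [1], but change both the pre-scanning rule and the cost function. For $t\ge0$, define

$$\nu_t(w)=\max_{|W|\le2K}\Big(\sum_{j\in W}(|a_j'w|-t)_+^2\Big)^{1/2},\qquad \nu=\nu_0.$$

These functions are convex and are evaluated by sorting. The pre-scanning stage solves the convex program

$$z^0\in\arg\min_z\ \frac{\|z\|_1}{\sqrt K}+\frac2\eta\,\nu(y-Az). \tag{3}$$

Let $\Theta_0$ index the $K$ largest entries of $z^0$ in magnitude, and let $\bar z$ be $z^0$ with all other entries set to zero.

The nodes of the tree are sign patterns $\theta\in\{0,\pm1\}^N$ with $K$ nonzero entries. The root carries the signs of $z^0$ on $\Theta_0$, a zero entry being given the sign $+1$. A child is obtained by deleting one nonzero entry and inserting $\pm1$ at any position that is then vacant. All paths are cut at depth $L=\lfloor8C_0^2\rfloor$. The cost of a node is

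$$J(\theta)=\inf_{\operatorname{sign}z=\theta}\frac{\|y-Az\|}{\mu(z)}. \tag{4}$$

By the substitution $t=1/\mu(z)$, $w=tz$, familiar from fractional programming, $J(\theta)$ is the minimum of $\|ty-Aw\|$ over $t\ge0$ and $w$ supported on $\operatorname{supp}\theta$ with $\theta_jw_j\ge1$ there. (The case $t=0$ arises as a limit.) Each cost is therefore computed by a convex quadratic program.

### 2.3. Two Single-Path Variants

The first variant takes $n_0=\lceil216C_0^2/\ell\rceil$ OMP steps from $\Theta_0$ and then prunes once. Extra OMP steps were analyzed by T. Zhang [15], and the pruning step is that of subspace pursuit [16].

The second variant is for $v\sim\mathcal N(0,\sigma^2I)$ with known $\sigma$. Its parameters are

$$\kappa=\sqrt{2\delta/U},\quad \omega=\frac{\ell}{1+\kappa},\quad m=\frac1{1-\omega},\quad \varrho=m\delta,\quad D=\max\Big\{3C_0,\frac m{1-\varrho}\Big\},$$

$$\lambda_0=\sigma\sqrt{2U\log(N/K)},\quad \varepsilon_1=2\sigma\sqrt{UK},\quad \varepsilon=\varepsilon_1+\lambda_0\sqrt{2K},\quad R=D\varepsilon,$$

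$$\lambda=\lambda_0+\frac{2(\varepsilon_1+\delta R)}{\sqrt K},\qquad \tau=\frac\lambda\omega,\qquad n=\Big\lceil\frac{\log(4RK/\sigma)}{\log(1/\varrho)}\Big\rceil.$$

Since $0<\omega<\ell$, we have $m>1$ and $\varrho<1$. In particular, $n=O_\delta(\log N)$. We use the firm thresholding function [17], which corresponds to the minimax concave penalty [12]:

$$S(x)=\begin{cases}0,&|x|\le\lambda,\\ m(|x|-\lambda)\operatorname{sign}x,&\lambda\le|x|\le\tau,\\ x,&|x|\ge\tau.\end{cases}$$

It is odd, nondecreasing and $m$-Lipschitz, and it acts on vectors entrywise.

**Table 1.** The three algorithms. Each begins by solving (3).

| Algorithm | Search stage | Output |
|---|---|---|
| Tree search | Evaluate (4) at all nodes of depth at most $L$. | Support of a node of least cost |
| Greedy path | Start with $\Theta=\Theta_0$. Repeat $n_0$ times: compute the least squares residual $r$ on $\Theta$, and add an index $j\notin\Theta$ maximizing $\lvert a_j'r\rvert$. | Indices of the $K$ largest least squares coefficients on $\Theta$, in magnitude |
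| Thresholding path | Form $z^1$ by zeroing the entries of $z^0$ of magnitude at most $2C_0\varepsilon/\sqrt K$. For $k=1,\dots,n$, set $z^{k+1}=S(z^k+A'(y-Az^k))$. | Indices of the $K$ largest entries of $z^{n+1}$, in magnitude |

## 3. Recovery Bounds for Exact Support Identification

Two lemmas serve both noise models. We abbreviate $\mu=\mu(s)$.

**Lemma 1.** *If $|W|\le2K$, then in operator norm $\|A_W\|\le\sqrt U$, $\|A_W^\dagger\|\le\ell^{-1/2}$ and $\|I-A_W'A_W\|\le\delta$. The function $\nu_t$ is even and $\sqrt U$-Lipschitz. The function $\nu$ is a seminorm, and $\nu\le\nu_t+t\sqrt{2K}$.*

**Proof of Lemma 1.** The eigenvalues of $A_W'A_W$ lie in $[\ell,U]$. The statements about $\nu_t$ follow from this and the triangle inequality. □

**Lemma 2.** *Every solution of (3) satisfies $\|z^0-s\|\le C_0\,\nu(v)$.*

**Proof of Lemma 2.** See Appendix A, which adapts the argument of Cai and Zhang [6]. □

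The vector $\bar z$ is a best $K$-sparse approximation of $z^0$, and $\nu(v)\le\sqrt2\|v\|$. Therefore

$$\|\bar z-s\|\le2\|z^0-s\|\le2\sqrt2\,C_0\|v\|. \tag{5}$$

### 3.1. Identification under Arbitrary Noise

We first locate the optimal constant.

**Lemma 3.** *We have*

$$\sqrt{\frac2{1+\delta_{2K}}}\le\gamma_*(A)\le\sqrt{\frac2{1-\delta_{2K}}}.$$

*The upper bound is attained by $A=\operatorname{diag}(\sqrt\ell\,I_2,B)$ for every $B$ with $\delta_{2K}(B)\le\delta$.*

**Proof of Lemma 3.** Let $s$ and $\tilde s$ have different supports of size $K$. Each support contains an index missing from the other, so

$$\|A(s-\tilde s)\|\ge\sqrt{1-\delta_{2K}}\,\sqrt{\mu(s)^2+\mu(\tilde s)^2}\ge\sqrt{\tfrac{1-\delta_{2K}}2}\,\big(\mu(s)+\mu(\tilde s)\big).$$

Two representations as in Definition 2 would give $\|A(s-\tilde s)\|<(\mu(s)+\mu(\tilde s))/\gamma$. Hence $\sqrt{2/(1-\delta_{2K})}$ is admissible.

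For the lower bound, let $s$ and $\tilde s$ be the indicator vectors of $\{1\}\cup E$ and $\{2\}\cup E$, where $E$ consists of $K-1$ other indices. Put $y=A(s+\tilde s)/2$. Both noise vectors have norm $\|a_1-a_2\|/2$, so every admissible $\gamma$ is at least $2/\|a_1-a_2\|$. In general $\|a_1-a_2\|^2\le2(1+\delta_{2K})$. For the block matrix, $\|a_1-a_2\|^2=2\ell$ and $\delta_{2K}=\delta$. □

In this example both signals have the same amplitudes and the same noise norm. Revealing these quantities to the decoder therefore cannot improve the worst-case constant $\sqrt{2/\ell}$.

**Theorem 1 (Optimal support identification).** *Let $\delta_{2K}\le\delta<1/\sqrt2$. The tree search returns $T$ whenever*

$$\mu>\gamma_*(A)\,\|v\|,$$

*and in particular whenever $\mu>\sqrt{2/(1-\delta_{2K})}\,\|v\|$. It solves (3) and at most $2(2KN)^L$ quadratic programs, where $L$ depends only on $\delta$. It needs neither $\gamma_*(A)$ nor $\|v\|$.*

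**Proof of Theorem 1.** We show that the true pattern belongs to the tree and that its cost is below that of every pattern with another support.

Lemma 3 gives $\gamma_*(A)>1$, so $\|v\|<\mu$. If the root disagrees with $\operatorname{sign}s$ at $i\in T$, then $|\bar z_i-s_i|\ge\mu$. By (5), there are at most $L$ such indices. Each is corrected by one move: flip the sign if $i\in\Theta_0$, and otherwise move an entry from $\Theta_0\setminus T$ to $i$ with the correct sign. Thus $\operatorname{sign}s$ is a node.

Choose an admissible $\gamma$ with $\gamma\|v\|<\mu$. Then $J(\operatorname{sign}s)\le\|v\|/\mu<1/\gamma$. A node with another support and cost below $1/\gamma$ would supply a vector $z$ on that support with $\mu(z)>\gamma\|y-Az\|$. This contradicts admissibility. Every node of least cost therefore has support $T$.

The bound on the number of programs holds because each node has at most $2KN$ children. □

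For large $K$, the worst-case constant can be reached without branching.

**Theorem 2 (Greedy path).** *Let $\delta_{2K}\le\delta<1/\sqrt2$ and $K\ge2n_0$. The greedy path returns $T$ whenever $\mu>\sqrt{2/(1-\delta)}\,\|v\|$.*

**Proof of Theorem 2.** By (5), $|T\setminus\Theta_0|\le8C_0^2\le n_0$. Hence $|\Theta\cup T|\le2K$ throughout the search. By Lemma 1, the least squares estimate $\hat z$ on $\Theta\cup T$ satisfies

$$\|\hat z-s\|\le\|v\|/\sqrt\ell<\mu/\sqrt2. \tag{6}$$

Suppose that $E=T\setminus\Theta$ is nonempty. Let $z$ be the least squares estimate on $\Theta$, and put $r=y-Az$ and $w=\hat z-z$. Then $Aw$ is the projection of $r$ onto the range of $A_{\Theta\cup T}$, and $A_\Theta'r=0$. It follows that

$$\ell\|w_E\|^2\le\|Aw\|^2=\langle r,Aw\rangle\le\sqrt{|E|}\,\|w_E\|\,\|A'r\|_\infty.$$

By (6), $|w_i|=|\hat z_i|\ge(1-1/\sqrt2)\mu$ for $i\in E$. Thus $\|A'r\|_\infty\ge(1-1/\sqrt2)\ell\mu$. The next step lowers $\|r\|^2$ by at least $\|A'r\|_\infty^2/U\ge\ell^2\mu^2/24$.

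By (5) and $C_0\ge8$, the initial residual satisfies

$$\|r\|^2\le\|y-A\bar z\|^2\le(1+4C_0)^2\|v\|^2<9C_0^2\ell\mu^2\le n_0\,\ell^2\mu^2/24.$$

Consequently $T\subset\Theta$ after $n_0$ steps. Finally, for $i\in T$ and $j\in\Theta\setminus T$, (6) gives

$$|\hat z_i|-|\hat z_j|\ge\mu-\sqrt2\,\|\hat z-s\|>0.$$

The pruning step therefore returns $T$. □

### 3.2. Identification under Gaussian Noise

Now let $v\sim\mathcal N(0,\sigma^2I)$, with $A$ and $s$ fixed. Here $\|v\|$ is about $\sigma\sqrt M$, so conditions on the noise norm are wasteful. We use two standard facts [18], in which $Q$ denotes the standard Gaussian upper tail.

- *Concentration.* If $f$ is $C$-Lipschitz, then $\mathbb P(f(v)>\mathbb Ef(v)+t)\le e^{-t^2/(2C^2\sigma^2)}$ for $t>0$.
- *Isoperimetry.* If $H$ is closed and $\mathbb P(v\in H)\ge1/2$, then $\mathbb P(\operatorname{dist}(v,H)\ge t)\le Q(t/\sigma)$ for $t>0$.

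The proof has two requirements. First, the iteration must contract on a set of sparse errors (Lemmas 4 and 5). Second, each coordinate of its limit must fluctuate no more than it would for the matrix $\sqrt\ell\,I$ (Lemma 6). Define

$$V=\{w\in\mathbb R^M:\nu_{\lambda_0}(w)\le\varepsilon_1\},\qquad
\mathcal H=\{h\in\mathbb R^N:\|h\|\le R,\ |\operatorname{supp}h\setminus T|\le K/4\}.$$

Both sets are closed and symmetric, and $V$ is convex. By Lemma 1, $\nu\le\varepsilon$ on $V$.

**Lemma 4.** *We have $\mathbb P(v\notin V)\le e^{-K/2}$. If $v\in V$, then $z^1-s\in\mathcal H$.*

**Proof of Lemma 4.** See Appendix B. □

**Lemma 5.** *Let $v\in V$. Let $f_1,\dots,f_N$ be $m$-Lipschitz functions with $f_j(0)=0$, and with $f_j=S$ for $j\notin T$. Then the map*

$$F(h)_j=f_j\big(h_j+a_j'(v-Ah)\big)$$

*sends $\mathcal H$ into itself and is a contraction there with factor $\varrho$.*

**Proof of Lemma 5.** See Appendix C. □

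Take $f_i$ to be the identity for $i\in T$. For $v\in V$, let $u(v)$ be the unique fixed point of $F$ in $\mathcal H$. This is an oracle quantity, used only in the analysis.

Comparison with an oracle solution is a standard device [12,13]. Gaussian concentration was applied to penalized least squares through its Lipschitz dependence on the noise by Bellec and Tsybakov [19]. The point of the next lemma is that a single coordinate retains the exact constant $\sqrt\ell$, although $S$ has slope greater than one.

**Lemma 6.** *Let $t>0$, and assume $t\ge\tau$ if $j\notin T$. For either choice of sign,*

$$\mathbb P\big(v\in V,\ \pm u_j(v)\ge t\big)\le Q\big(\sqrt\ell\,t/\sigma\big).$$

**Proof of Lemma 6.** See Appendix D. □

To state the resulting bound, put

$$c_\delta=(1+\kappa)(1+3\delta D)\sqrt{U/\ell},\qquad \beta=\sqrt{2\log K},$$

$$\alpha=\max\Big\{\sqrt{2\log N},\ c_\delta\big(\sqrt{2\log(N/K)}+4\big)\Big\}.$$

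**Theorem 3 (Thresholding path).** *Let $\delta_{2K}\le\delta<1/\sqrt2$, $2\le K\le N/2$ and $x\ge0$. If*

$$\mu\ge\frac{\sigma(\alpha+\beta+x)}{\sqrt{1-\delta}},$$

*then the thresholding path returns $T$ with probability at least $1-e^{-K/2}-3e^{-\beta x/2}/\beta$.*

**Proof of Theorem 3.** With $G=\sqrt{2\log(N/K)}$, the definitions give

$$\lambda=\sigma\sqrt U\,\big[G+4+2\delta D(2+\sqrt2\,G)\big]\le\sigma\sqrt U\,(1+3\delta D)(G+4).$$

Hence $\tau\le\sigma\alpha/\sqrt\ell\le\mu$. Set

$$t_1=\frac{\sigma(\beta+x/2-1/K)}{\sqrt\ell},\qquad t_2=\frac{\sigma(\alpha+x/2)}{\sqrt\ell}.$$

Then $t_1>0$, $t_2\ge\tau$ and $\mu\ge t_1+t_2+\sigma/K$.

Let $\mathcal E$ be the event that $v\in V$, that $\operatorname{sign}(s_i)u_i>-t_1$ for all $i\in T$, and that $|u_j|<t_2$ for all $j\notin T$. Lemmas 4 and 6 yield

$$\mathbb P(\mathcal E^c)\le e^{-K/2}+K\,Q(\beta+x/2-1/K)+2N\,Q(\alpha+x/2).$$

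We use $Q(t)\le e^{-t^2/2}/(t\sqrt{2\pi})$. For $K\ge2$ we have $\beta/K\le0.6$ and $\beta-1/K\ge\beta/2$, so the second term is at most $1.5e^{-\beta x/2}/\beta$. Since $\alpha\ge\sqrt{2\log N}\ge\beta$, the third is at most $e^{-\beta x/2}/\beta$. Thus $\mathcal E$ has the claimed probability.

On $\mathcal E$, the vector $z^*=s+u$ satisfies

$$\min_{i\in T}|z_i^*|>t_2+\sigma/K,\qquad \max_{j\notin T}|z_j^*|<t_2. \tag{7}$$

In the variable $h=z-s$, the algorithm applies the map of Lemma 5 with $f_i(\xi)=S(s_i+\xi)-s_i$ for $i\in T$. These functions vanish at zero because $\mu\ge\tau$.

The vector $u$ is also a fixed point of this map. Off $T$, its equations are unchanged. For $i\in T$, the oracle equation gives $a_i'(v-Au)=0$, and (7) gives $S(z_i^*)=z_i^*$.

Lemmas 4 and 5 now imply $\|z^{n+1}-z^*\|\le2R\varrho^n\le\sigma/(2K)$. By (7), the $K$ largest entries of $z^{n+1}$ are those in $T$. □

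Define $\varphi_\delta=1-c_\delta^{-2}<1$. Since $1-\omega=(\kappa+\delta)/(1+\kappa)\ge\kappa/2$, we have $\varrho=O(\sqrt\delta)$ as $\delta\to0$. It follows that $\delta D=O(\sqrt\delta)$, and hence $\varphi_\delta=O(\sqrt\delta)$.

**Theorem 4 (Sharp Gaussian threshold).** *Fix $\delta\in(0,1/\sqrt2)$ and $\varphi\in(\varphi_\delta,1)$. Let $N\to\infty$ with $N^\varphi\le K\le N/2$, and put*

$$\mu_*=\frac{\sigma\big(\sqrt{2\log N}+\sqrt{2\log K}\big)}{\sqrt{1-\delta}}.$$

1. *The thresholding path returns $T$ with probability tending to one, uniformly over matrices with $\delta_{2K}\le\delta$ and signals with $\mu\ge\mu_*$.*
2. *For every fixed $x>0$, there are matrices with $\delta_{2K}\le\delta$ for which the worst-case success probability of every decoder, over signals with $\mu=\mu_*-x\sigma$, tends to zero. If $K=o(N)$, these matrices can be chosen with $M=o(N)$.*

**Proof of Theorem 4.** Since $c_\delta^2(1-\varphi)<1$, we have $\alpha=\sqrt{2\log N}$ for large $N$. Part 1 is then Theorem 3 with $x=0$.

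For Part 2 we embed the orthogonal problem of [8]. Let $d=\max\{2K,\lceil N/\log N\rceil\}$ and $A=\operatorname{diag}(\sqrt\ell\,I_d,B)$, where $\delta_{2K}(B)\le\delta$. Such a $B$ exists with $O_\delta(K\log(eN/K))$ rows [20], which gives the assertion about $M$.

Choose $T$ uniformly among the $K$-subsets of $\{1,\dots,d\}$, and let $s$ equal $\mu$ on $T$. The posterior probability of $T$ is proportional to $\exp(\sqrt\ell\,\mu\sum_{j\in T}y_j/\sigma^2)$. The decoder with the highest average success probability therefore selects the $K$ largest of $y_1,\dots,y_d$. Apart from ties, which have probability zero, it succeeds exactly when

$$\sqrt\ell\,\mu>\max_{i\in T}(-v_i)+\max_{j\le d,\ j\notin T}v_j.$$

The maximum of $k$ independent standard Gaussians is $\sqrt{2\log k}+o(1)$ in probability. Also $N/(2\log N)\le d-K\le N$, so $\sqrt{2\log(d-K)}=\sqrt{2\log N}-o(1)$. The right-hand side is thus $\sqrt\ell\,\mu_*+o(\sigma)$ in probability, and the success probability tends to zero. □

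## 4. Discussion

The second quantity in (2) exceeds $\sqrt{2/(1-\delta_{2K})}$ whenever $\delta_K>0$, and the first can be much larger. For instance, if all the isometry constants in (2) equal $0.45$, the condition of [1] requires $\mu>22.5\|v\|$. Theorem 1 needs only $\mu>1.91\|v\|$. Its constant remains below $2.62$ throughout $\delta_{2K}<1/\sqrt2$, whereas the OMP and $\ell_1$ bounds recalled in Section 1 diverge at the edges of their ranges. In our results, proximity to $1/\sqrt2$ affects the running time instead.

Under Gaussian noise, the guarantee of [1] requires an amplitude of order $\sigma\sqrt M$. Theorem 3 requires order $\sigma\sqrt{\log N}$. The range of Theorem 4 includes sparsity proportional to $N$, for every fixed $\delta<1/\sqrt2$. It also includes $K\approx N^\varphi$ for any fixed $\varphi\in(0,1)$, provided that $\delta$ is a sufficiently small constant.

The results have three limitations.

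- The constants $L$, $n_0$ and $c_\delta$ are large and have not been optimized. For example, $1-\varphi_\delta<10^{-6}$ at $\delta=1/2$. We report no simulations and make no claim about performance at the window lengths used in [1].
- Theorem 1 is optimal for each matrix, while Theorems 2 and 4 are optimal only in the worst case over matrices.
- We do not determine the exact Gaussian constant for $K\le N^{\varphi_\delta}$.

## 5. Conclusions

For every fixed bound $\delta_{2K}\le\delta<1/\sqrt2$, convex pre-scanning followed by a tree search of bounded depth identifies the support in polynomial time. It does so at the best noise threshold available to any decoder that is not told the noise level. Under Gaussian noise of known variance, a single thresholding path attains the worst-case threshold up to $o(\sigma)$ when $N^\varphi\le K\le N/2$ with fixed $\varphi>\varphi_\delta$. Practical constants and the sparser Gaussian regime remain to be studied.

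## Appendix A. Proof of Lemma 2

Let $h=z^0-s$, and let $E$ index its $K$ largest entries in magnitude. Put

$$p=\|h_E\|,\qquad q=\|h_{E^c}\|_1/\sqrt K,\qquad b=\nu(Ah).$$

We have

$$\|s+h\|_1-\|s\|_1\ge\|h_{T^c}\|_1-\|h_T\|_1\ge\|h_{E^c}\|_1-\|h_E\|_1\ge\sqrt K\,(q-p).$$

Compare the objective (3) at $z^0$ and at $s$. Since $\nu(v-Ah)\ge b-\nu(v)$, we obtain

$$q-p\le\frac2\eta\big(2\nu(v)-b\big). \tag{A1}$$

We use Lemma 1.1 of [6]: if $\|w\|_\infty\le t$ and $\|w\|_1\le Kt$, then $w$ is a convex combination of $K$-sparse vectors that are supported in $\operatorname{supp}w$ and have entries bounded by $t$.

Let $\zeta=\max\{p,q\}$. Since $\|h_{E^c}\|_\infty\le p/\sqrt K$, this lemma expresses $h_{E^c}$ as a convex combination of $K$-sparse vectors $w$, supported off $E$, with $\|w\|\le\zeta$. For each of them, the RIP gives

$$\begin{aligned}
4\sqrt2\,\langle Ah_E,A(h_E+w)\rangle
&=\|A((\sqrt2+1)h_E+w)\|^2-\|A((\sqrt2-1)h_E-w)\|^2\\
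&\ge(4\sqrt2-6\delta)p^2-2\delta\zeta^2.
\end{aligned}$$

Average over $w$, and use $\langle Ah_E,Ah\rangle\le pb$ and $\delta/(2\sqrt2)<1/4$. This yields

$$pb\ge\eta p^2-\tfrac14(\zeta^2-p^2). \tag{A2}$$

If $q\le p$, then (A2) gives $\eta p\le b$. Now (A1) gives $-p\le4\nu(v)/\eta-2p$, so $p\le4\nu(v)/\eta$.

If $e=q-p>0$, then (A1) gives $b+e\le4\nu(v)/\eta$, and (A2) gives $\eta p^2\le p(b+e/2)+e^2/4$. Hence

$$p\le\frac{b+e/2}\eta+\frac e{2\sqrt\eta}\le\frac{b+e}\eta\le\frac{4\nu(v)}{\eta^2}.$$

In both cases $p\le4\nu(v)/\eta^2$ and $q\le8\nu(v)/\eta^2$. Finally,

$$\|h\|^2\le p^2+\|h_{E^c}\|_\infty\|h_{E^c}\|_1\le p^2+pq\le48\,\nu(v)^2/\eta^4\le C_0^2\,\nu(v)^2. \qquad\square$$

## Appendix B. Proof of Lemma 4

For a standard Gaussian $Z$ with density $\phi$, and $t\ge0$,

$$\mathbb E(|Z|-t)_+^2=2\int_0^\infty\xi^2\phi(t+\xi)\,d\xi\le e^{-t^2/2}.$$

Each $a_j'v$ is a centered Gaussian with variance at most $U\sigma^2$. Therefore

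$$\mathbb E\,\nu_{\lambda_0}(v)^2\le NU\sigma^2e^{-\lambda_0^2/(2U\sigma^2)}=KU\sigma^2.$$

The function $\nu_{\lambda_0}$ is $\sqrt U$-Lipschitz. By concentration, it exceeds $2\sigma\sqrt{UK}=\varepsilon_1$ with probability at most $e^{-K/2}$.

If $v\in V$, Lemma 2 gives $\|z^0-s\|\le C_0\varepsilon$. Thus at most $K/4$ entries outside $T$ exceed $2C_0\varepsilon/\sqrt K$ in magnitude. Zeroing the small entries does not increase the error outside $T$, and it changes the part on $T$ by at most $2C_0\varepsilon$ in norm. Hence $\|z^1-s\|\le3C_0\varepsilon\le R$. □

## Appendix C. Proof of Lemma 5

We control the support by a counting argument of the kind used in [14]. Let $h\in\mathcal H$, $g=A'v$ and $e=(I-A'A)h$, so that $F(h)_j=f_j(g_j+e_j)$. By Lemma 1, $\|e_W\|\le\delta\|h\|$ whenever $|W\cup\operatorname{supp}h|\le2K$.

Suppose that $F(h)$ has more than $K/4$ nonzero entries outside $T$. Let $W$ consist of $\lfloor K/4\rfloor+1$ of their indices. Then $|W\cup\operatorname{supp}h|\le K+2\lfloor K/4\rfloor+1\le2K$. For each $j\in W$,

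$$\lambda-\lambda_0<(|g_j|-\lambda_0)_++|e_j|.$$

Taking Euclidean norms over $W$ gives

$$(\lambda-\lambda_0)\sqrt{|W|}<\varepsilon_1+\delta R=(\lambda-\lambda_0)\sqrt K/2.$$

This contradicts $|W|>K/4$.

Now take $W=T\cup\operatorname{supp}F(h)$. Since $m\varepsilon\le(1-\varrho)R$,

$$\|F(h)\|\le m\big(\|g_W\|+\|e_W\|\big)\le m\varepsilon+\varrho R\le R.$$

Thus $F(h)\in\mathcal H$.

For $h,\tilde h\in\mathcal H$, let $W$ be the union of $T$ and the supports of $h$, $\tilde h$, $F(h)$ and $F(\tilde h)$. Then $|W|\le2K$, and

$$\|F(h)-F(\tilde h)\|\le m\,\big\|\big((I-A'A)(h-\tilde h)\big)_W\big\|\le\varrho\,\|h-\tilde h\|. \qquad\square$$

## Appendix D. Proof of Lemma 6

For $v\in V$, write $q(v)=A'(v-Au(v))$, so that $u_k=f_k(u_k+q_k)$. Uniqueness of the fixed point shows that $u$ and $q$ are odd functions of $v$. They are also continuous, because Lemmas 1 and 5 give

$$(1-\varrho)\|u(v)-u(\tilde v)\|\le m\sqrt U\,\|v-\tilde v\|.$$

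The form of $f_k$ implies two further properties:

$$u_kq_k\ge0\ \text{ for all }k,\qquad q_k=0\ \text{ if }k\in T\text{ or }|u_k|\ge\tau. \tag{A3}$$

*Step 1: a bound for one coordinate.* For $v,\tilde v\in V$, put

$$\Delta=v-\tilde v,\qquad h=u(v)-u(\tilde v),\qquad p=q(v)-q(\tilde v)=A'(\Delta-Ah).$$

Each $f_k$ is nondecreasing and $m$-Lipschitz. Hence $h_k(h_k+p_k)\ge h_k^2/m$, that is, $p_kh_k\ge-\omega h_k^2$.

The set $W=\operatorname{supp}h$ has at most $2K$ elements. By Lemma 1,

$$\|\Delta\|^2=\|\Delta-Ah\|^2+2\langle p,h\rangle+\|Ah\|^2
\ge\sum_{k\in W}\Big(\frac{p_k^2}U+2p_kh_k+\ell h_k^2\Big). \tag{A4}$$

The $k$-th summand equals $h_k^2\,\psi(p_k/h_k)$, where $\psi(\xi)=\xi^2/U+2\xi+\ell$. Since $\ell=U(1-\kappa^2)$, we have $\omega=U(1-\kappa)$ and $\psi(-\omega)=0$. Moreover, $\psi$ is increasing on $[-\omega,\infty)$. Every summand in (A4) is therefore nonnegative. Keeping only the $j$-th one gives

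$$p_jh_j\ge0\quad\Longrightarrow\quad\|v-\tilde v\|\ge\sqrt\ell\,|h_j|. \tag{A5}$$

*Step 2: isoperimetry.* Let $\Pi$ be the Euclidean projection onto $V$. It is odd and $1$-Lipschitz, because $V$ is closed, convex and symmetric. Define the closed set

$$H=\{w\in\mathbb R^M:\ u_j(\Pi w)\le0,\ q_j(\Pi w)\le0\}.$$

Oddness and (A3) give $H\cup(-H)=\mathbb R^M$. Thus $\mathbb P(v\in H)\ge1/2$.

Suppose that $v\in V$ and $u_j(v)\ge t$. Then $q_j(v)=0$, by (A3) and the hypothesis on $t$. For any $w\in H$, the choice $\tilde v=\Pi w$ gives $h_j\ge t$ and $p_j\ge0$. By (A5),

$$\|v-w\|\ge\|v-\Pi w\|\ge\sqrt\ell\,t.$$

So $\operatorname{dist}(v,H)\ge\sqrt\ell\,t$. By isoperimetry, this event has probability at most $Q(\sqrt\ell\,t/\sigma)$. The bound for $-u_j$ follows by symmetry. □
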